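# Independent Factor Models with Unknown Measurement Equations: Identification from $K+2$ Regular Single-Index Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $L$ conditionally independent measurements depends on a linear index of $K\ge2$ independent factors through an unknown conditional distribution. We show that, if at most one factor is normal, then the number of factors, the loadings, the factor distributions and the $L$ conditional distributions are identified, up to the scale of each index and the signs and order of the factors. The loading matrix must have rank $K$ after deletion of any two rows, and its rows must be pairwise non-proportional with at least two non-zero entries each. Thus $K+2$ measurements can suffice, where the standard nonparametric argument uses $2K+1$. Factors are assumed to have an exponential moment and densities that are positive on intervals. The conditional distributions are assumed regular: the functions of the index that have an unbiased estimator in a fixed space of test functions are closed under multiplication by the index. This covers broad classes of transformation models, random coefficient models, exponential families and misreporting models. With $K+1$ measurements, identification in this generality fails. We also give a criterion for dependent factors and, for polynomial conditional moments and a restricted class of factor distributions, a root-$N$ estimator of the loadings.

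**JEL codes:** C14, C38.

**Keywords:** factor models, independent component analysis, nonclassical measurement error, nonparametric identification.

## 1 Introduction

This paper studies factor models whose measurement equations are unknown:

$$Y_\ell=g_\ell(\Lambda_\ell X,U_\ell),\qquad \ell=1,\dots,L. \tag{1}$$

Here $Y_1,\dots,Y_L$ are observed, $X$ collects $K$ latent factors, and $\Lambda_\ell$ is the $\ell$th row of an $L\times K$ matrix $\Lambda$ of loadings. The errors $U_\ell$ may have any dimension. They are independent of one another and of $X$. The functions $g_\ell$ need not be linear, monotone or separable.

Test scores have no natural scale, survey errors depend on the quantity being reported, and the return to a skill varies across workers. Model (1) allows for all of this. The linear model $Y=\Lambda X+U$ does not.

Classical factor analysis has two limitations. Its basic identification condition requires $L\ge 2K+1$ (Anderson and Rubin, 1956), and it determines the loadings only up to a rotation. Bonhomme and Robin (2005), henceforth BR, show that independence and non-normality of the factors remove both. Their argument adds up cumulant generating functions, so it depends on linearity and on errors being additive and independent of the factors. When the measurement equations are unknown, the available theorems return to $2K+1$ measurements. One would like to know how much of the gain obtained by BR comes from non-normality, and how much from functional form.

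We show that non-normality carries the model up to $K=L-2$ without a functional form. The result needs three kinds of conditions, imposed on all competing models.

- The factors are independent, with an exponential moment and densities that are positive on intervals.
- $\Lambda$ has rank $K$ after deletion of any two rows. No two rows are proportional, and each row involves at least two factors. For $K\ge2$, almost every matrix with $L\ge K+2$ rows qualifies.
- The measurement equations are *regular* for a fixed space of test functions (Assumption 2).

Under these conditions, two factor structures can be confounded by some choice of measurement equations if and only if, after rescaling the indices, they can be confounded by additive normal errors. If at most one factor is normal, the whole model is identified up to scales, signs and order (Theorem 7). The theorem has no exceptional set of factor distributions beyond this, and no measurement has to be unbiased or monotone in its index.

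At $K\ge L-1$ the conclusion is reversed. For generic loadings and generic bounded factors, *any* two structures produce the same data under suitably chosen regular measurement equations (Theorem 9). In that range, identification must draw on further restrictions on the $g_\ell$.

The proof turns each linear relation among the indices into a symmetry of the observed distribution. Two competing models give two families of symmetries, and commutators of symmetries are again symmetries. With two spare measurements, long commutators must vanish. The last non-zero commutator yields a differential equation for the factor density, and under independence this equation forces normality.

Three lines of work are closely related to ours.

The first uses non-normality in linear models. It includes Reiersøl (1950), Kagan, Linnik and Rao (1973), Comon (1994), and BR, whose results were developed in Bonhomme and Robin (2009, 2010). Gassiat, Le Corff and Lehéricy (2022) allow general signals with unknown additive noise. Post-nonlinear mixtures (Taleb and Jutten, 1999) are the noise-free case of (1) with invertible $g_\ell$. In that case Lyu and Fu (2022) remove the distortions by using the null space of $\Lambda^T$, which is also our starting point.

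The second allows unknown conditional distributions. For finitely many latent types it rests on Kruskal (1977); see Allman, Matias and Rhodes (2009). For continuous factors, Hu and Schennach (2008) use three blocks of measurements, two of which must each be injective for the whole vector $X$. In model (1) this takes $2K+1$ measurements. The approach is applied to skill formation by Cunha, Heckman and Schennach (2010). Freyberger (2018), whose model is the closest to ours, applies it to unknown transformations of $\Lambda_\ell X+U_\ell$. Our theorem does not contain these results. They are stated under injectivity, which is weaker than regularity, and the first two need no index structure. With binary measurements, exact identification fails even for a known link function (Cui and Xu, 2026).

The third supplies our tools. The operator in Assumption 2 is the one behind empirical Bayes formulas and Stein identities (Robbins, 1956; Hudson, 1978; Raphan and Simoncelli, 2011). There it is known, and here it must be found. Brooksbank, Kassabov and Wilson (2024) use Lie algebras of derivations to detect finite arrays that are supported on intersections of hyperplanes after a change of bases. Shrinking a support by repeated commutators is a non-commutative form of the Darmois–Skitovich differencing argument, and is familiar in quantum coding (Bravyi and König, 2013). To our knowledge, the identification results obtained by combining these ideas are new.

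Section 2 presents the model and the identification theorems. Section 3 constructs an estimator of the loadings in a special case. Section 4 concludes, and Section 5 contains the proofs.

## 2 Identification of nonlinear independent factor models

The data depend on $g_\ell$ and $U_\ell$ only through the conditional distribution of $Y_\ell$ given its index. We therefore work with that distribution.

**Definition 1** (*Representation*) Let $Y$ be a vector of $L\ge3$ real random variables. A representation of $Y$ is a triple $(\Lambda,X,Q)$ such that:

(i) $X$ is a random vector in $\mathbb R^K$ with zero mean, identity covariance matrix and $\mathbb Ee^{\varepsilon\|X\|}<\infty$ for some $\varepsilon>0$. It has a density $f$ that is positive on a connected open set $\Omega$ and zero elsewhere.

(ii) $\Lambda$ is an $L\times K$ matrix whose rows are pairwise linearly independent.

(iii) $Q_1,\dots,Q_L$ are Markov kernels. The law of $Y$ is obtained by drawing $X$, and then drawing the $Y_\ell$ independently from $Q_\ell(\cdot\mid Z_\ell)$, where $Z=\Lambda X$.

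We write $Q_\ell h(z)=\int h(y)\,Q_\ell(dy\mid z)$. For each $\ell$ we fix a *test space* $\mathcal H_\ell$. This is a vector space of real Borel functions that contains the constants, and such that $h(Y_\ell)$ has moments of all orders for each $h\in\mathcal H_\ell$. The test spaces are part of the specification: all representations under comparison use the same ones.

**Assumption 2** (*Regularity*) For every $\ell$ and every $h\in\mathcal H_\ell$ there is $h^+\in\mathcal H_\ell$ such that
$$\mathbb E[h^+(Y_\ell)\mid Z_\ell]=Z_\ell\,\mathbb E[h(Y_\ell)\mid Z_\ell]\quad\text{a.s.}$$

For example, an additive $N(0,\sigma^2)$ error gives $h^+(y)=yh(y)-\sigma^2h'(y)$. The map $h\mapsto h^+$ is unknown and may differ across representations. Starting from $h=1$, we see that every polynomial in $Z_\ell$ has an unbiased estimator. The assumption thus plays the role of non-vanishing characteristic functions in deconvolution. It excludes measurements with finitely many values.

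**Assumption 3** (*Two spare measurements*) Every matrix obtained by deleting two rows of $\Lambda$ has rank $K$.

**Assumption 4** (*Independence and mixing*) The components of $X$ are independent, and every row of $\Lambda$ has at least two non-zero entries.

The scale of an index can be absorbed in its kernel. This leads to the following definition.

**Definition 5** (*Equivalence*) Two representations $(\Lambda,X,Q)$ and $(\tilde\Lambda,\tilde X,\tilde Q)$ are *index-equivalent* if, for some invertible $D=\mathrm{diag}(d_1,\dots,d_L)$,
$$\tilde Z\overset d=DZ\qquad\text{and}\qquad \tilde Q_\ell(\cdot\mid d_\ell Z_\ell)=Q_\ell(\cdot\mid Z_\ell)\ \text{ a.s., for all }\ell .$$
They are *equivalent* if in addition $\tilde K=K$, $\tilde\Lambda=D\Lambda S$ and $\tilde X\overset d=S^TX$ for a signed permutation matrix $S$.

### 2.1 Regular measurement equations

Let $\mathcal P$ be the space of polynomials. Let $\mathcal O$ be the space of $C^\infty$ functions on $\mathbb R$ that are polynomially bounded together with each of their derivatives. Let $\mathcal B$ be the space of polynomially bounded Borel functions. We drop the subscript $\ell$.

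**Proposition 6** (*Examples*) Suppose that $Y$ has moments of all orders. Assumption 2 holds in each of the following cases.

(i) *Polynomial moments*, with $\mathcal H=\mathcal P$. For every $j$, $\mathbb E(Y^j\mid Z)$ is a polynomial of degree exactly $j$.

(ii) *Transformation models*, with $\mathcal H=\mathcal O$. We have $Y=g(Z+U)$, where $g$ is a bijection of $\mathbb R$ and $g,g^{-1}\in\mathcal O$. The error $U$ is independent of $Z$, has moments of all orders, and has characteristic function $e^{\kappa}$. For some $r\ge0$ and all $j\ge1$, $|\kappa^{(j)}(t)|\le C_j(1+|t|)^r$.

(iii) *Exponential families*, with $\mathcal H=\mathcal O$. Given $Z=z$, $Y$ has density $\exp(z\tau(y)-\rho(y)-a(z))$ on $\mathbb R$, where $\tau,\rho,1/\tau'\in\mathcal O$.

(iv) *Misreporting*, with $\mathcal H=\mathcal B$. With probability $1-\pi(Z)$, $Y=Z$. Otherwise $Y$ is drawn from a kernel $G(\cdot\mid Z)$. Here $\sup\pi<1/2$, and each absolute moment of $G(\cdot\mid z)$ is bounded in $z$.

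All the functions and distributions appearing in these examples may be unknown. Case (i) includes Poisson counts whose mean is a non-constant affine function of $Z$. It also includes $Y=U+RZ$, where $R>0$, and $(U,R)$ is independent of $Z$ and has all moments but an otherwise arbitrary joint law. Case (ii) includes every infinitely divisible error with all moments, such as normal, Laplace, logistic and gamma errors. Different measurements may use different test spaces.

### 2.2 Identifying restrictions

Throughout this subsection Assumptions 2 and 3 hold. We shall often use the following fact:

$$\xi\in L^2(X),\quad \mathbb E[\xi P(X)]=0\text{ for all polynomials }P\quad\Longrightarrow\quad \xi=0. \tag{2}$$

Indeed, $\mathbb E[\xi e^{it^TX}]$ is analytic in a tube around $\mathbb R^K$, and all its derivatives vanish at zero. The same holds with $Z_\ell$ in place of $X$.

The data determine the multilinear form
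$$\Phi(h_1,\dots,h_L)=\mathbb E\prod_\ell h_\ell(Y_\ell)=\mathbb E\prod_\ell Q_\ell h_\ell(Z_\ell).$$
Let $\mathcal N_\ell$ be the set of $h\in\mathcal H_\ell$ that make $\Phi$ vanish when placed in position $\ell$, whatever the other arguments. Let $V_\ell=\mathcal H_\ell/\mathcal N_\ell$. The spaces $V_\ell$, and the form $\Phi$ on them, do not depend on the representation.

Each $Q_m\mathcal H_m$ contains the polynomials, and the indices $Z_m$ with $m\ne\ell$ determine $X$ linearly. By (2), $h\in\mathcal N_\ell$ if and only if $Q_\ell h(Z_\ell)=0$ a.s. A representation therefore identifies $V_\ell$ with a space of functions of $Z_\ell$ having moments of all orders. By Assumption 2, multiplication by $z$ is then a linear operator
$$M_\ell:V_\ell\to V_\ell .$$
A second representation gives a second operator $\tilde M_\ell$ *on the same space*. The constant $1\in V_\ell$ is common to both. The element $p(M_\ell)1$ is the polynomial $p(z)$ in the first representation, and $p(\tilde M_\ell)1$ is $p(\tilde z)$ in the second.

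Call a tuple $T=(T_1,\dots,T_L)$ of linear operators on $V_1,\dots,V_L$ a *derivation* if

$$\sum_{\ell=1}^L\Phi(u_1,\dots,T_\ell u_\ell,\dots,u_L)=0\qquad\text{for all }u_1,\dots,u_L. \tag{3}$$

For $w\in\mathbb R^L$ write $wT=(w_\ell T_\ell)_\ell$. Commutators $[T,T']=(T_\ell T'_\ell-T'_\ell T_\ell)_\ell$ are also taken componentwise. Derivations have three properties.

1. If $c$ belongs to $C=\{c:c^T\Lambda=0\}$, then $cM$ is a derivation, because $c^TZ=0$. Likewise $\tilde c\tilde M$ is a derivation for $\tilde c\in\tilde C=\{\tilde c:\tilde c^T\tilde\Lambda=0\}$.
2. The commutator of two derivations is a derivation. To see this, let $\hat T=\sum_\ell I\otimes\cdots\otimes T_\ell\otimes\cdots\otimes I$. Equation (3) says that $\Phi\hat T=0$, and $[\hat T,\hat T']=\widehat{[T,T']}$.
3. A derivation with at most one non-zero component is zero, by the definition of $V_\ell$.

The *words* of length one are $M$ and $\tilde M$. If $B$ is a word of length $j$, then $[B,M]$ and $[B,\tilde M]$ are words of length $j+1$. A *weight* for a word is a componentwise product of vectors, one from $C$ for each occurrence of $M$ and one from $\tilde C$ for each occurrence of $\tilde M$. By properties 1 and 2, $wB$ is a derivation whenever $w$ is a weight for $B$.

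By Assumption 3, for any $\ell\ne m$ there is $c\in C$ with $c_\ell=1$ and $c_m=0$. The same is true of $\tilde C$. So a word of length $j$ has a weight that equals one at any given index and zero at any $j$ other indices. Property 3 now gives our main restriction:

$$\text{every word of length at least }L-1\text{ is zero.} \tag{4}$$

### 2.3 Nonparametric identification

We first give sufficient conditions. The two representations in the next theorem may have different numbers of factors.

**Theorem 7** (*Sufficient conditions for identification*) Let $(\Lambda,X,Q)$ and $(\tilde\Lambda,\tilde X,\tilde Q)$ be representations of $Y$ that both satisfy Assumptions 2, 3 and 4.

(i) There are an invertible diagonal matrix $D$ and centered normal vectors $U$ and $\tilde U$, independent of the factors and with diagonal (possibly singular) covariance matrices, such that
$$D\Lambda X+U\overset d=\tilde\Lambda\tilde X+\tilde U. \tag{5}$$

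(ii) If at most one component of $X$ is normal, the two representations are equivalent.

Conversely, if (5) holds, the two structures generate the same data with kernels that are regular by Proposition 6(i). Part (i) therefore describes exactly which structures satisfying Assumptions 3 and 4 can be confounded, whatever the number of normal factors. Apart from the scales of the indices, unknown regular measurement equations add no ambiguity to that of the linear model.

Part (ii) bears on two questions raised by BR's application. First, they contrast heterogeneous returns to schooling with multidimensional schooling. The model $Y_\ell=U_\ell+R_\ell\Lambda_\ell X$ contains both, and the theorem separates them. For two factors this takes four measurements, one more than BR use.

Second, they relate the factors to further outcomes. Let $W$ be observed together with $Y$ and independent of $Y$ given $X$. For bounded $g$ and $h_\ell=M_\ell^{j_\ell}1$,
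$$\mathbb E\Big[g(W)\prod_\ell h_\ell(Y_\ell)\Big]=\mathbb E\Big[g(W)\prod_\ell Z_\ell^{j_\ell}\Big].$$
The proof of part (ii) identifies each $M_\ell$ up to scale. So, by (2), the joint law of $(W,X)$ is identified, with no index or regularity restriction on $W$.

Independence can be replaced by an explicit condition on the density. Call $v\in\mathbb R^K$ an *additive score direction* if there are functions $s_\ell$ with $\mathbb Es_\ell(Z_\ell)^2<\infty$ such that

$$\partial_vf(x)=f(x)\sum_\ell s_\ell(\Lambda_\ell x) \tag{6}$$

in the sense of distributions on $\mathbb R^K$.

**Theorem 8** (*Dependent factors*) Let two representations of $Y$ satisfy Assumptions 2 and 3. If the first has no non-zero additive score direction, they are index-equivalent. This condition holds in each of the following cases:

(a) $\Omega$ is bounded and $f$ is bounded away from zero on $\Omega$;

(b) the first representation satisfies Assumption 4, and none of its factors has a density of the form $e^{p(x)}$ on $\mathbb R$ with $p$ a polynomial.

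In case (b) the competing factors may be dependent, so independence is an overidentifying restriction.

We now turn to necessity. The condition on the rows in Assumption 4 cannot simply be dropped from Theorem 7. Let $X_1,X_2$ be standardized logistic variables and $\eta_1,\eta_2$ standard normal, all independent. Put $\tilde X=(X+\eta)/\sqrt2$ and
$$Y=(X_1,\ X_2,\ \tilde X_1+\tilde X_2,\ \tilde X_1-\tilde X_2).$$
Take $\Lambda=\tilde\Lambda$ with rows $(1,0),(0,1),(1,1),(1,-1)$. Given $X$, the last two measurements have independent normal errors. Given $\tilde X$, the first two are independent, with densities proportional to $f_{X_1}(y)\exp(\sqrt2\,\tilde X_ky-y^2/2)$. Both representations are regular for $\mathcal O$, and all the factors are non-normal. They are not index-equivalent, since $X_1$ and $\tilde X_1$ have different kurtosis.

The next theorem shows that the number $K+2$ cannot be lowered in this generality. Let $\mathcal F$ be the set of continuous positive densities on $[-2,2]$ with zero mean and unit variance, equipped with the uniform norm.

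**Theorem 9** (*Non-identification with fewer than $K+2$ measurements*) Let $\Lambda$ and $\tilde\Lambda$ be $L\times K$ and $L\times\tilde K$ matrices with no zero entries. Suppose that any $L-1$ rows of either matrix are linearly independent, so that $K,\tilde K\ge L-1\ge2$. There are dense $G_\delta$ sets $\mathcal G\subset\mathcal F^K$ and $\tilde{\mathcal G}\subset\mathcal F^{\tilde K}$ with the following property.

Let $X$ and $\tilde X$ have independent components, with densities in $\mathcal G$ and $\tilde{\mathcal G}$ respectively. Then there are kernels $Q$ and $\tilde Q$ on the positive integers, both regular for the space of eventually constant sequences, such that $(\Lambda,X,Q)$ and $(\tilde\Lambda,\tilde X,\tilde Q)$ generate the same law of $Y$.

These representations satisfy every hypothesis of Theorem 7(ii) except Assumption 3. The kernels are constructed for the given pair of structures, so the theorem leaves room for identification within smaller classes of kernels, such as the linear class of BR.

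## 3 Estimation of factor loadings

Equation (3) is linear in the unknown operators. We use this to build a two-stage estimator in the setting of Proposition 6(i). Center the measurements, and scale the indices so that $\mathbb E(Y_\ell\mid Z_\ell)=Z_\ell$. Then $V_\ell=\mathcal P$, $M_\ell1=y$, and $M_\ell$ raises degrees by one. We observe $N$ independent copies of $Y$.

### 3.1 The estimator

**Stage 1: removing the measurement equations.** Fix $n\ge3$. Let $\theta$ collect the coefficients of unknown polynomials $T_\ell y^j$, for $\ell\le L$ and $0\le j\le n$, subject to $\deg T_\ell y^j\le j+1$ and $T_\ell1=c_\ell y$. The numbers $c_\ell$ are among the unknowns. Taking $u_\ell=y^{j_\ell}$ in (3), for all $j_1,\dots,j_L\le n$, gives a linear system $A_n\theta=0$ whose coefficients are moments of $Y$.

1. Form $\hat A_n$ from sample moments. Let $\hat\Pi$ be the orthogonal projector onto the eigenvectors of $\hat A_n^T\hat A_n$ with eigenvalues below $N^{-1/2}$.
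2. Let $e_\ell$ be the coordinate vector of $c_\ell$. Define $\hat M_\ell$, on polynomials of degree at most three, as the $\ell$th block of $\hat\Pi e_\ell/(e_\ell^T\hat\Pi e_\ell)$.
3. For $j_1+\dots+j_L\le4$, estimate $\mathbb E\prod_\ell Z_\ell^{j_\ell}$ by the sample mean of $\prod_\ell(\hat M_\ell^{j_\ell}1)(Y_\ell)$.

**Stage 2: separating the factors.** This is the usual cumulant method of noise-free independent component analysis. Fix $u\in\mathbb R^L$. Stage 1 gives estimates of $\Sigma=\mathrm{Var}(Z)$ and of the matrix $\Gamma$ with entries $\mathrm{Cum}(Z_\ell,Z_m,u^TZ,u^TZ)$.

4. Let $\hat K$ be the number of eigenvalues of the estimate of $\Sigma$ that exceed $N^{-1/4}$. Set the others to zero and call the result $\hat\Sigma$. Let $\hat W$ be the Moore–Penrose inverse of $\hat\Sigma^{1/2}$.
5. Take unit eigenvectors $\hat o_k$ of $\hat W\hat\Gamma\hat W$ for its $\hat K$ eigenvalues of largest modulus. The columns of $\hat\Lambda$ are the vectors $\hat\Sigma^{1/2}\hat o_k$.

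### 3.2 Asymptotic properties of the estimator

**Theorem 10** (*Root-$N$ estimation*) In the setting above, let Assumption 3 hold, and let the factors be independent with non-zero excess kurtosis. Suppose that no factor density $f_k$ satisfies, in the sense of distributions,

$$\big((\alpha x+\beta)f_k\big)'=p\,f_k \tag{7}$$

with $(\alpha,\beta)\ne(0,0)$ and $p$ a polynomial. Then there is a finite $n_0$ such that, for each $n\ge n_0$ and almost every $u$, $\Pr(\hat K=K)\to1$. Moreover $\sqrt N(\hat\Lambda-\Lambda)$ is asymptotically normal with zero mean, once the signs and order of the columns are matched.

The condition on (7) excludes normal and gamma factors, among others. It allows logistic and Laplace factors, and all bounded ones. The order $n_0$ depends on the distribution of the data, and we have no explicit bound for it.

## 4 Conclusion

Under Assumptions 2–4, the familiar condition of independent component analysis, that at most one factor be normal, identifies a factor model together with its unknown measurement equations. Two more measurements than factors are enough. With fewer, regularity alone does not identify the model.

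Three questions remain open. We do not know whether competing kernels that are regular for different test spaces can be distinguished. The exponential moment excludes heavy-tailed factors. Finally, our estimator covers only polynomial conditional moments, and rates of convergence for the factor densities and the kernels are unknown.

## 5 Proofs

### 5.1 Proof of Proposition 6

(i) $Q$ maps the polynomials in $y$ onto the polynomials in $z$.

(ii) The map $h\mapsto h\circ g$ is a bijection of $\mathcal O$, so we may take $g$ to be the identity. Choose an integer $m$ with $2m\ge r+2$. The function $-i\kappa'(t)(1+t^2)^{-m}$ and all its derivatives are integrable. It is therefore equal to $\int e^{itu}k(u)\,du$, where $k$ is continuous and decreases faster than any power. Also $k$ is real, since $-i\kappa'(t)=\mathbb E[Ue^{itU}]/\mathbb E[e^{itU}]$.

Comparing Fourier transforms gives $u\,P_U(du)=(1-\partial^2)^m(k*P_U)$. Hence
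$$\mathbb E[Uh(z+U)]=\mathbb E[h^\flat(z+U)],\qquad h^\flat(y)=\int\big((1-\partial^2)^mh\big)(y+u)\,k(u)\,du .$$
This holds for smooth compactly supported $h$, and by truncation for all $h\in\mathcal O$. Since $h^\flat\in\mathcal O$, we can take $h^+=yh-h^\flat$. If $U$ is infinitely divisible with all moments, then $-\kappa''$ is the Fourier transform of a finite measure with all moments, so $r=1$ works.

(iii) Let $q$ be the conditional density. For almost every $z$, the function $hq/\tau'$ and its derivative in $y$ are integrable, so that derivative integrates to zero. Since $\partial_yq=(z\tau'-\rho')q$, we can take $h^+=h\rho'/\tau'-(h/\tau')'$.

(iv) Write $Q=(1-\pi)(I+R)$ with $R=\frac{\pi}{1-\pi}G$. The operator $R$ maps $\mathcal B$ into the bounded functions, on which it is a strict contraction for the uniform norm. The series $\sum_j(-R)^j$ therefore inverts $I+R$ on $\mathcal B$. So $Q$ is a bijection of $\mathcal B$, and $\mathcal B$ is closed under multiplication by $z$. ∎

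### 5.2 Five lemmas

For $\Psi\in L^2(X)$ and a polynomial vector field $v$, the identity

$$\mathbb E\big[v(X)^T\nabla P(X)+P(X)\Psi\big]=0\quad\text{for all polynomials }P \tag{8}$$

is equivalent to $\mathrm{div}(vf)=\Psi f$ in the sense of distributions. One direction follows from the Fourier argument used for (2), and the other by truncating $P$.

The first lemma is a standard fact about sums of ridge functions. We include a proof because our functions are only measurable.

**Lemma 11** Let $\alpha_0,\dots,\alpha_m$, $m\ge1$, be pairwise linearly independent linear forms on $\mathbb R^K$. Let $g_0,\dots,g_m$ be measurable, with $\sum_ig_i(\alpha_ix)=0$ almost everywhere on $\Omega$. Then each $g_i$ equals a polynomial almost everywhere on the interval $\alpha_i(\Omega)$.

**Proof.** It suffices to treat $g_0$. For $i\ge1$ choose $v_i$ with $\alpha_iv_i=0$ and $\alpha_0v_i=1$. Take successive differences along $tv_1,\dots,tv_m$ in a small ball inside $\Omega$. This shows that each point of $\alpha_0(\Omega)$ has a bounded neighborhood $I$, and a $\delta>0$, such that
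$$\sum_{j=0}^m(-1)^j\binom mj g_0(z+jt)=0\quad\text{for almost all }(z,t)\in I\times(0,\delta).$$
Choose $R$ so that the subset of $I+(0,m\delta)$ on which $|g_0|>R$ has measure less than $\delta/m$. For every $z\in I$, the set of $t\in(0,\delta)$ with $|g_0(z+jt)|\le R$ for all $j=1,\dots,m$ then has positive measure. Hence $|g_0|\le2^mR$ almost everywhere on $I$.

So $g_0$ is locally essentially bounded. Dividing the displayed identity by $t^m$ and letting $t\to0$ gives $g_0^{(m)}=0$ as a distribution on $\alpha_0(\Omega)$. ∎

In the rest of this subsection we consider two representations satisfying Assumptions 2 and 3. Elements of $V_\ell$ are viewed as functions through the first one. Every statement also holds with the two exchanged. Let $\mathcal A_\ell$ be the algebra generated by $I$, $M_\ell$ and $\tilde M_\ell$.

**Lemma 12** If $A\in\mathcal A_\ell$ commutes with $M_\ell$, then $A$ is multiplication by the function $A1$.

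**Proof.** Write $\Phi(u,\omega)$ for $u\in V_\ell$ and $\omega\in\bigotimes_{m\ne\ell}V_m$. Apply (3) to $cM$, where $c\in C$ and $c_\ell=1$. It shows that each $\omega$ has an $\omega'$ such that $\Phi(M_\ell u,\omega)=\Phi(u,\omega')$ for all $u$. The same is true of $\tilde M_\ell$, and hence of every element of $\mathcal A_\ell$.

Apply this to $A$ with $\omega=1\otimes\dots\otimes1$, and put $r(Z_\ell)=\mathbb E(\omega'\mid Z_\ell)$. Then $r$ has all moments, and $\mathbb E[Au]=\mathbb E[ur]$ for all $u\in V_\ell$. For any polynomial $p$,
$$\mathbb E[p\,Au]=\mathbb E[A(pu)]=\mathbb E[p\,ur].$$
By (2), $Au=ur$. Taking $u=1$ gives $r=A1$. ∎

**Lemma 13** Let $B$ be a word with $[[B,M],M]=0$, and put $b_\ell=B_\ell1$. Then $[B_\ell,M_\ell]=\gamma_\ell I$ for real numbers $\gamma_\ell$, and

$$B_\ell p=\gamma_\ell p'+b_\ell p\quad\text{for every polynomial }p. \tag{9}$$

For each weight $w$ of $B$ there is $v\in\mathbb R^K$ with $\Lambda_\ell v=w_\ell\gamma_\ell$ for all $\ell$. Identity (8) holds for this $v$ and $\Psi=\sum_\ell w_\ell b_\ell(Z_\ell)$.

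**Proof.** By Lemma 12, $[B_\ell,M_\ell]$ is multiplication by a function $\gamma_\ell(z)$. Since it commutes with $M_\ell$, we have $[B_\ell,p(M_\ell)]=\gamma_\ell\,p'(M_\ell)$. This gives (9), with $\gamma_\ell$ a function for now. Apply (3) to $wB$ with polynomial arguments. By linearity, for every polynomial $R$ on $\mathbb R^L$,

$$\sum_\ell w_\ell\,\mathbb E\big[\gamma_\ell(Z_\ell)\,\partial_\ell R(Z)+b_\ell(Z_\ell)R(Z)\big]=0. \tag{10}$$

Take $R(z)=(c^Tz)R_0(z)$ with $c\in C$. Then $R(Z)=0$ and $\partial_\ell R(Z)=c_\ell R_0(Z)$. By (2),

$$\sum_\ell c_\ell w_\ell\,\gamma_\ell(\Lambda_\ell x)=0 \tag{11}$$

almost everywhere on $\Omega$. For any $\ell$ we can choose $c$ and $w$ with $c_\ell w_\ell\ne0$. Lemma 11 then shows that $\gamma_\ell$ is a polynomial. So (11) holds on all of $\mathbb R^K$.

Fix $\ell$. Among the $c\in C$ with $c_\ell\ne0$, choose one with the fewest non-zero entries. Since $\Lambda_\ell\ne0$, we have $c_m\ne0$ for some $m\ne\ell$. Choose a weight with $w_\ell=1$ and $w_m=0$. Taking the gradient of (11) shows that the vector $\big(c_iw_i\gamma_i'(\Lambda_ix)\big)_i$ lies in $C$ for every $x$. It has fewer non-zero entries than $c$, so its $\ell$th entry vanishes. Hence $\gamma_\ell$ is constant.

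Now, for any weight, (11) says that $(w_\ell\gamma_\ell)_\ell$ is orthogonal to $C$. It therefore equals $\Lambda v$ for some $v$. Every polynomial $P(x)$ can be written as $R(\Lambda x)$, and (10) becomes (8). ∎

**Lemma 14** Let the first representation satisfy Assumption 4. Suppose that (8) holds with $v$ constant and $\Psi=\sum_\ell s_\ell(Z_\ell)$, each term being square integrable. Then every $s_\ell$ is a polynomial. If $v_k\ne0$, the density of $X_k$ is the exponential of a polynomial on $\mathbb R$. If in addition $\Psi$ is affine in $X$, then $X_k$ is normal.

**Proof.** Put $\Psi_k(X_k)=\mathbb E(\Psi\mid X_k)$. By (8),

$$\mathbb E[v_kp'(X_k)+p(X_k)\Psi_k(X_k)]=0\quad\text{for all polynomials }p. \tag{12}$$

For $P(x)=\prod_kp_k(x_k)$, independence gives
$$\mathbb E[P\Psi]=-\sum_kv_k\,\mathbb E[p_k']\prod_{j\ne k}\mathbb E[p_j]=\mathbb E\Big[P\sum_k\Psi_k\Big].$$
By (2), $\sum_\ell s_\ell(\Lambda_\ell x)=\sum_k\Psi_k(x_k)$ almost everywhere on $\Omega$. The forms $\Lambda_\ell x$ and $x_k$ are pairwise linearly independent, because no row has a single non-zero entry. By Lemma 11, all the $s_\ell$ and $\Psi_k$ are polynomials.

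Equation (12) means that $v_kf_k'=\Psi_kf_k$ on $\mathbb R$. If $v_k\ne0$, then $f_k$ is proportional to $\exp(\int\Psi_k/v_k)$. If $\Psi$ is affine, so is $\Psi_k$, and this density is normal. ∎

**Lemma 15** If $\tilde M_\ell=d_\ell M_\ell$ with $d_\ell\ne0$ for all $\ell$, the two representations are index-equivalent.

**Proof.** For all $j_1,\dots,j_L$,
$$\mathbb E\prod_\ell\tilde Z_\ell^{j_\ell}=\Phi(\tilde M_1^{j_1}1,\dots,\tilde M_L^{j_L}1)=\mathbb E\prod_\ell(d_\ell Z_\ell)^{j_\ell}.$$
Exponential moments then give $\tilde Z\overset d=DZ$.

Let $g$ be any bounded Borel function, and let $h_m$ represent $\tilde M_m^{j_m}1$. Computing $\mathbb E[g(Y_\ell)\prod_{m\ne\ell}h_m(Y_m)]$ in both representations gives
$$\mathbb E\Big[\big(Q_\ell g(Z_\ell)-\tilde Q_\ell g(d_\ell Z_\ell)\big)\prod_{m\ne\ell}(d_mZ_m)^{j_m}\Big]=0 .$$
By (2), the difference vanishes a.s. Letting $g$ range over the indicators of half-lines with rational endpoints completes the proof. ∎

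### 5.3 Proof of Theorem 7

By (4), there is a greatest length $r$ of a non-zero word.

**Step 1: $r\le2$.** Suppose that $r\ge3$. The hypotheses of part (i) are symmetric in the two representations. So we may assume that $[B,M]\ne0$ for some word $B$ of length $r-1$.

All words of length $r+1$ vanish. Lemmas 13 and 14 therefore apply to $B$ in both representations. For each $\ell$, using a weight with $w_\ell=1$, they give real numbers $\gamma_\ell,\tilde\gamma_\ell$ and real polynomials $b_\ell,\tilde b_\ell$ such that

$$[B_\ell,M_\ell]=\gamma_\ell I,\qquad[B_\ell,\tilde M_\ell]=\tilde\gamma_\ell I,\qquad B_\ell1=b_\ell(M_\ell)1=\tilde b_\ell(\tilde M_\ell)1. \tag{13}$$

We claim that $b_\ell$ is constant whenever $\gamma_\ell\ne0$. Fix such an $\ell$ and drop the subscript.

Let $\mathcal R$ be the algebra of elements of $\mathcal A$ that commute with both $M$ and $B$. By Lemma 12 they are multiplication operators. So $\mathcal R$ is commutative and has no non-zero nilpotent element. Moreover, $g\in\mathcal R$ and $g1=0$ imply $g=0$.

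Put $\alpha=\tilde\gamma/\gamma$ and $\delta(A)=[A,M]$. By (13), $\tilde M-\alpha M$ commutes with $B$. By (4), it is annihilated by a power of $\delta$. Since $[B,M]$ is a scalar, $\delta$ maps operators that commute with $B$ to operators that commute with $B$. Also $\delta(gB^j)=j\gamma gB^{j-1}$ for $g\in\mathcal R$.

Suppose that $A\in\mathcal A$ commutes with $B$ and that $\delta^{j+1}A=0$. Then $g=\delta^jA/(j!\gamma^j)$ lies in $\mathcal R$, and $\delta^j(A-gB^j)=0$. By induction on $j$, we obtain

$$\tilde M=\alpha M+\sum_{j=0}^ng_jB^j,\qquad g_j\in\mathcal R. \tag{14}$$

If $g_j=0$ for all $j\ge2$, then $[\tilde M,M]=\gamma g_1$, which commutes with $M$ and $\tilde M$. The $\ell$th component of every word of length at least three would vanish, contrary to $\gamma\ne0$. So we may take $n\ge2$ and $g_n\ne0$.

For a polynomial $p(z)=\sum_ia_iz^i$ with coefficients in $\mathcal R$, put $\iota(p)=\sum_ia_iM^i1\in V$. Then
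$$M\iota(p)=\iota(zp),\qquad B\iota(p)=\iota(\gamma p'+bp),\qquad g\,\iota(p)=\iota(gp)\quad(g\in\mathcal R).$$
The kernel of $\iota$ is thus closed under differentiation. It contains no non-zero constant, so $\iota$ is injective.

Suppose that $b$ has degree $m\ge1$ and leading coefficient $\beta$. Since $nm>1$, induction in (14) gives $\tilde M^i1=\iota(p_i)$, where $p_i$ has degree $inm$ and leading coefficient $(\beta^ng_n)^i\ne0$. Hence $\tilde b(\tilde M)1$ is either zero or the image of a polynomial whose degree is a multiple of $nm$. By (13) it equals $\iota(b)$, and $b$ has degree $m$. This is impossible because $n\ge2$. The claim is proved.

Now choose a weight $w$ of $B$ with $w_\ell\gamma_\ell\ne0$ for some $\ell$. Lemma 13 gives $v\ne0$ satisfying (8) with the polynomial $\Psi(x)=\sum_\ell w_\ell b_\ell(\Lambda_\ell x)$. By the claim,
$$\partial_v\Psi=\sum_\ell w_\ell^2\gamma_\ell\,b_\ell'(\Lambda_\ell x)=0.$$
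Taking $P=\Psi$ in (8) gives $\mathbb E\Psi^2=0$. Taking $P(x)=v^Tx$ then gives $\|v\|^2=0$, a contradiction.

**Step 2: proof of (i).** Since $r\le2$, Lemmas 13 and 14 apply to the word $\tilde M$. On polynomials in $z$ we therefore have
$$\tilde M_\ell p=\gamma_\ell p'+b_\ell p,$$
where now $\gamma_\ell I=[\tilde M_\ell,M_\ell]$ and $b_\ell=\tilde M_\ell1$ is a polynomial. It is not constant, because $\tilde Z_\ell$ is not. So $\tilde M_\ell^i1$ has degree $i\deg b_\ell$.

With the representations exchanged, the same lemmas give $M_\ell1=\tilde b_\ell(\tilde M_\ell)1$ for a polynomial $\tilde b_\ell$. Comparing degrees in $z$ gives $1=\deg b_\ell\cdot\deg\tilde b_\ell$. Also $\mathbb Eb_\ell(Z_\ell)=\mathbb E\tilde Z_\ell=0$. Hence $b_\ell(z)=d_\ell z$ with $d_\ell\ne0$.

As formal power series in $t$,
$$\sum_{j\ge0}\frac{t^j}{j!}\,\tilde M_\ell^j1=\exp\big(td_\ell z+\tfrac12\gamma_\ell d_\ell t^2\big).$$
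Indeed, both sides equal one at $t=0$ and solve $\partial_tF=(\gamma_\ell\partial_z+d_\ell z)F$. Put $\sigma_\ell=\gamma_\ell d_\ell$ and apply $\Phi$. We obtain
$$\mathbb Ee^{t^T\tilde Z}=\mathbb Ee^{t^TDZ}\,\exp\Big(\tfrac12\sum_\ell\sigma_\ell t_\ell^2\Big)$$
as power series, and hence for all $t$ near zero. This is (5), with $\mathrm{Var}(U_\ell)=\max(\sigma_\ell,0)$ and $\mathrm{Var}(\tilde U_\ell)=\max(-\sigma_\ell,0)$.

**Step 3: proof of (ii).** For $\tilde c\in\tilde C$, Lemma 13 gives $v(\tilde c)$ with $\Lambda_\ell v(\tilde c)=\tilde c_\ell\gamma_\ell$ for all $\ell$. The corresponding $\Psi=\tilde c^TDZ$ is linear. By Lemma 14, $v_k(\tilde c)=0$ unless $X_k$ is normal. As at most one factor is normal, all the vectors $v(\tilde c)$ lie on one line through the origin.

Suppose that $\gamma_\ell\ne0$. Choose $\tilde c$ with $\tilde c_\ell=1$, so that $v(\tilde c)\ne0$. By Assumption 3, $\Lambda_mv(\tilde c)\ne0$ for some $m\ne\ell$. Choose $\tilde c'\in\tilde C$ with $\tilde c'_\ell=1$ and $\tilde c'_m=0$. Then $v(\tilde c')\ne0$ and $\Lambda_mv(\tilde c')=0$. So $v(\tilde c)$ and $v(\tilde c')$ are linearly independent, a contradiction.

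Thus every $\gamma_\ell$ is zero, and Lemma 12 gives $\tilde M_\ell=d_\ell M_\ell$. By Lemma 15 the representations are index-equivalent. In particular $\tilde\Lambda\tilde\Lambda^T=D\Lambda\Lambda^TD$. Both loading matrices have full column rank, so $\tilde K=K$ and $\tilde\Lambda=D\Lambda S$ with $S$ orthogonal. It follows that $\tilde X\overset d=S^TX$.

Finally we use Theorem 11 of Comon (1994). It states that if $X$ has independent non-degenerate components, at most one of them normal, and if $S^TX$ has independent components for an orthogonal $S$, then $S$ is a signed permutation matrix. ∎

### 5.4 Proof of Theorem 8

Suppose that $[\tilde M,M]\ne0$. By (4), the sequence $\tilde M,[\tilde M,M],[[\tilde M,M],M],\dots$ contains a word $B$ with $[B,M]\ne0$ and $[[B,M],M]=0$. Lemma 13 then gives a non-zero additive score direction, contrary to the hypothesis. So $[\tilde M,M]=0$.

By Lemma 12, $\tilde M_\ell$ is multiplication by $b_\ell=\tilde M_\ell1$. Lemma 13, in which now $v=0$, and (2) give $\sum_\ell\tilde c_\ell b_\ell(Z_\ell)=0$ for all $\tilde c\in\tilde C$. By Lemma 11, $b_\ell$ is a polynomial, so $\tilde M_\ell=b_\ell(M_\ell)$. Symmetrically, $M_\ell=\tilde b_\ell(\tilde M_\ell)$ for a polynomial $\tilde b_\ell$. Then $\tilde b_\ell(b_\ell(z))=z$, so $b_\ell$ has degree one. The means being zero, $b_\ell(z)=d_\ell z$ with $d_\ell\neq0$, and Lemma 15 applies.

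In case (a), suppose that (6) holds with $v\ne0$. Then $\partial_vf$ is integrable, so on almost every line parallel to $v$ the density $f$ agrees almost everywhere with a continuous function. On a line that meets $\Omega$, this function passes from zero to a value of at least $\inf_\Omega f>0$. It therefore takes intermediate values on an interval, which $f$ does not. Case (b) follows from Lemma 14. ∎

### 5.5 Proof of Theorem 9

**Step 1: the generic set.** We construct a dense $G_\delta$ set $\mathcal G\subset\mathcal F^K$ on which, for every $\ell$ and every polynomial $P$,

$$\mathbb E[P(X)\mid Z_\ell]=0\quad\Longrightarrow\quad P=0. \tag{15}$$

Fix $\ell$ and distinct multi-indices $\alpha^1,\dots,\alpha^n\in\mathbb N^K$. Write $\lambda_{\ell k}$ for the entries of $\Lambda$, and let
$$\Delta(f_1,\dots,f_K)=\det\Big[\prod_{k}\int_{-2}^2x^{\alpha^j_k}e^{s\lambda_{\ell k}x}f_k(x)\,dx\Big]_{s,j=1}^n .$$
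The $(s,j)$ entry is $\mathbb E[X^{\alpha^j}e^{sZ_\ell}]$. So $\Delta\ne0$ implies (15) for all $P$ spanned by these monomials. The set $\{\Delta\ne0\}$ is open.

Since $\lambda_{\ell k}\ne0$, the functions $x^ie^{s\lambda_{\ell k}x}$, for $i\ge0$ and $0\le s\le n$, are linearly independent. Hence there are continuous functions $\phi_k$, orthogonal to $1$, $x$ and $x^2$, such that
$$\int_{-2}^2x^ie^{s\lambda_{\ell k}x}\phi_k(x)\,dx=\mathbf 1\{i=\alpha^s_k\},\qquad1\le s\le n,\quad0\le i\le\max_j\alpha^j_k .$$
For any $f\in\mathcal F^K$, $\Delta(f+\varepsilon\phi)$ is a polynomial in $\varepsilon$ with leading coefficient $\Delta(\phi)=1$. Moreover $f+\varepsilon\phi\in\mathcal F^K$ for small $\varepsilon$. So $\{\Delta\ne0\}$ is dense.

The space $\mathcal F^K$ is open in a closed affine subspace of a Banach space, so Baire's theorem applies. Let $\mathcal G$ be the intersection of these countably many open dense sets. Define $\tilde{\mathcal G}$ in the same way.

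**Step 2: matching the two moment forms.** We construct linear bijections $J_\ell:\mathcal P\to\mathcal P$ with $J_\ell1=1$ and

$$\mathbb E\prod_\ell p_\ell(Z_\ell)=\mathbb E\prod_\ell(J_\ell p_\ell)(\tilde Z_\ell)\qquad\text{for all }p_1,\dots,p_L. \tag{16}$$

The method is the back-and-forth construction; see Harman and Snowden (2024) for its use with multilinear forms.

Suppose that injective maps $J_m$ have been defined on finite-dimensional spaces $E_m$ containing the constants, and that (16) holds on these spaces. Initially $E_m$ consists of the constants. Fix $\ell$ and a polynomial $p\notin E_\ell$. Consider the linear map from $\bigotimes_{m\ne\ell}E_m$ to $L^2(\tilde Z_\ell)$ given by
$$\bigotimes_{m\ne\ell}p_m\ \longmapsto\ \mathbb E\Big[\prod_{m\ne\ell}(J_mp_m)(\tilde Z_m)\ \Big|\ \tilde Z_\ell\Big].$$
It is injective. Indeed, the $J_m$ are injective and the $L-1$ rows involved are linearly independent, so a non-zero tensor gives a non-zero polynomial in $\tilde X$. Then (15) applies.

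Polynomials are dense in $L^2(\tilde Z_\ell)$. So every linear functional on the finite-dimensional range of this map is the inner product with some polynomial. Hence there is a polynomial $\tilde p$ for which setting $J_\ell p=\tilde p$ preserves (16). The admissible $\tilde p$ form an affine space of infinite dimension. Choosing one outside $J_\ell E_\ell$ keeps $J_\ell$ injective.

By symmetry, we can also add any given polynomial to the range of $J_\ell$. Alternating these two steps over all $\ell$ and all monomials gives the required bijections.

**Step 3: the kernels.** For $j\ge1$, choose $\varepsilon_{\ell j}>0$ so small that $\varepsilon_{\ell j}|Z_\ell^j|\le1$ and $\varepsilon_{\ell j}|(J_\ell z^j)(\tilde Z_\ell)|\le1$. This is possible because the indices are bounded. On the supports of the indices, define
$$Q_\ell(2j\mid z)=2^{-j-1}(1+\varepsilon_{\ell j}z^j),\qquad Q_\ell(2j-1\mid z)=2^{-j-1}(1-\varepsilon_{\ell j}z^j),$$
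and $\tilde Q_\ell(y\mid\cdot)=J_\ell\,Q_\ell(y\mid\cdot)$.

Both are probability kernels. Both map the eventually constant sequences onto $\mathcal P$, so both are regular. By (16), they give the same probability to every $(y_1,\dots,y_L)$. ∎

### 5.6 Proof of Theorem 10

**Step 1: the derivations.** Let $T$ be a derivation with $T_\ell1=c_\ell y$ for all $\ell$. We show that $c\in C$ and $T=cM$. Identify $V_\ell$ with the polynomials in $z$. An operator on this space that commutes with $M_\ell$ is multiplication by a polynomial.

The argument for (4) shows that $L-1$ successive commutators with $M$ annihilate $T$. Suppose that $[T,M]\ne0$. Then $T$ itself, or a weighted iterated commutator of $T$ with $M$, is a derivation $B$ with $[B,M]\ne0$ and $[[B,M],M]=0$. Let $[B_\ell,M_\ell]$ be multiplication by the polynomial $\gamma_\ell$. Equations (10) and (11) hold with all $w_\ell=1$.

Fix $\ell$. Take $a\in C$ with $a_\ell\ne0$ and the fewest non-zero entries, and $m\ne\ell$ with $a_m\ne0$. By the gradient of (11), the vector with entries $a_i\big(\gamma_i'(\Lambda_ix)-\gamma_m'(\Lambda_mx)\big)$ lies in $C$. It has fewer non-zero entries than $a$. So $\gamma_\ell'(\Lambda_\ell x)=\gamma_m'(\Lambda_mx)$ for all $x$. The two rows being linearly independent, $\gamma_\ell$ is affine.

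Therefore $\gamma_\ell(\Lambda_\ell x)=\Lambda_\ell v(x)$ for a non-zero affine vector field $v$, and (8) holds with a polynomial $\Psi$. Choose $k$ with $v_k\not\equiv0$.

If $\mathbb E[v_k(X)\mid X_k]$ is not zero, take $P=q(x_k)$ in (8). Otherwise $v_k$ depends on some $x_j$ with $j\ne k$, and we take $P=x_jq(x_k)$. In both cases independence gives
$$\mathbb E[(\alpha X_k+\beta)q'(X_k)+p(X_k)q(X_k)]=0\quad\text{for all polynomials }q,$$
where $(\alpha,\beta)\ne(0,0)$ and $p$ is a fixed polynomial. This is (7), which was excluded.

Hence $[T,M]=0$, and $T_\ell=c_\ell M_\ell$. By (3) and (2), $c^TZ=0$, that is, $c\in C$.

**Step 2: finitely many equations suffice.** Let $\mathcal S_n$ be the null space of $A_n$. For $n\ge j$, restriction to degrees at most $j$ maps $\mathcal S_n$ into $\mathcal S_j$. These images decrease with $n$ and have finite dimension, so they are eventually equal to a space $\mathcal S_j^*$.

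For large $n$, both $\mathcal S_j^*$ and $\mathcal S_{j+1}^*$ are images of $\mathcal S_n$. So restriction maps $\mathcal S_{j+1}^*$ onto $\mathcal S_j^*$. Every element of $\mathcal S_3^*$ therefore extends to a derivation. By Step 1, there is $n_0$ such that, for $n\ge n_0$, every element of $\mathcal S_n$ agrees in degrees at most three with $cM$ for some $c\in C$.

Let $\Pi$ be the orthogonal projector onto $\mathcal S_n$. This space contains the truncation of some $cM$ with $c_\ell=1$, so $e_\ell^T\Pi e_\ell>0$. The $\ell$th block of $\Pi e_\ell/(e_\ell^T\Pi e_\ell)$ is then $M_\ell$ in degrees at most three. Stage 1 thus returns the true moments of $Z$ when it is given population moments.

**Step 3: the limit distribution.** Let $\lambda_k$ be the $k$th column of $\Lambda$ and $\kappa_k$ the excess kurtosis of $X_k$. Then
$$\Sigma=\Lambda\Lambda^T,\qquad\Gamma=\sum_k\kappa_k(u^T\lambda_k)^2\lambda_k\lambda_k^T .$$
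Let $W$ be the Moore–Penrose inverse of $\Sigma^{1/2}$. The vectors $W\lambda_k$ are orthonormal eigenvectors of $W\Gamma W$, with eigenvalues $\kappa_k(u^T\lambda_k)^2$. For almost every $u$ these eigenvalues are distinct and non-zero. Since $\Sigma^{1/2}W\lambda_k=\lambda_k$, Stage 2 returns $\Lambda$ in the population.

We have $\hat A_n-A_n=O_p(N^{-1/2})$, so the first threshold selects the correct dimension with probability tending to one. Spectral projectors for separated groups of eigenvalues are smooth functions of a symmetric matrix. The estimate of $\Sigma$ is therefore root-$N$ consistent, and the second threshold also selects the correct rank with probability tending to one.

With probability tending to one, $\hat\Lambda$ thus equals a fixed function of finitely many sample moments, up to the signs and order of its columns. That function is smooth near the population moments. The central limit theorem and the delta method complete the proof. ∎
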